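# The Limits of Conditional Γ-Minimax Estimation in the Normal Model With Two Prior Covariance Intervals

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the prior covariance matrix of a normal linear model lies in one positive semi-definite interval, the posterior means fill an ellipsoid. Pham, Bui, and Venkatesh used this fact to study the conditional Γ-minimax estimate under quadratic loss. We show that nothing comparable holds for the intersection of two intervals. In high enough dimension, the set of posterior means can then approximate any compact convex set. Moreover, unless NP = RP, no polynomial-time algorithm guarantees a worst-case conditional risk within a factor $4-\varepsilon$ of the minimum, for any fixed $\varepsilon>0$. This is sharp, because the Bayes estimate under any one prior in the class attains the factor 4. We also settle the remaining cases with a fixed number of bounds and a given strictly feasible prior. With one lower bound and at least two upper bounds, the problem has a polynomial-time approximation scheme but is NP-hard to solve to arbitrary precision. With one upper bound, it can be solved to arbitrary precision in polynomial time. The hardness results concern worst-case models and observations of growing dimension.**

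***Index Terms*—Chebyshev center, gamma-minimax, hardness of approximation, Löwner order, normal model, robust Bayesian analysis.**

## I. Introduction

Consider the normal linear model

$$y\mid\theta\sim\mathcal N(C\theta,R_{nn}),\qquad \theta\sim\mathcal N(0,R),\qquad\theta\in\mathbb R^K, \tag{1}$$

where $C$ and $R_{nn}\succ0$ are known and $\Omega=C^TR_{nn}^{-1}C\succ0$. The posterior distribution is $\mathcal N(\Sigma\eta,\Sigma)$, with

$$\Sigma=(R^{-1}+\Omega)^{-1},\qquad \eta=C^TR_{nn}^{-1}y. \tag{2}$$

If $R$ is known only to lie between two matrices in the Löwner order, the possible posterior means form an ellipsoid, as Leamer showed [2]. The conditional Γ-minimax principle [4] selects the estimate whose largest posterior expected loss is smallest. DasGupta and Studden [3] found this estimate in closed form when the ellipsoid is a sphere. Pham, Bui, and Venkatesh [1] widened the range of the closed form. For a general interval they gave a numerical method that samples the boundary of the ellipsoid.

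We ask how far this program extends when the prior information consists of more than one pair of bounds. Two experts, or two physical constraints, may each supply an interval. The Löwner order is not a lattice, so these cannot in general be merged into one. We therefore study the class

$$\mathcal R=\{R:\ R_i^-\preceq R\preceq R_j^+\ \text{ for all } i\le \ell,\ j\le u\}, \tag{3}$$

where all bounds are positive definite and $\ell,u\ge1$ are constants. We call $(\ell,u)$ the *type* of the class. The setting of [1] is type $(1,1)$, and two intervals give type $(2,2)$.

Our first contribution is a construction (Theorem 2) showing that Leamer's ellipsoid has no analogue for type $(2,2)$. The set of posterior means can approximate any compact convex set, and Minkowski sums of simplices of fixed dimension can be built in polynomial time. The second is a sharp lower bound derived from it. Unless NP = RP, no efficient method improves on the factor 4 obtained by picking an arbitrary prior from the class. We complete this to a classification of all types (Theorem 1).

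The closest hardness results that we know concern Chebyshev centers and norm maximization. Xia, Yang, and Wang [5] proved that the Chebyshev center problem for an intersection of balls is NP-hard. Maximizing a quadratic function or a norm over a polytope is hard to approximate [6], [7]. These results use a growing number of constraints, and their reductions concern the optimal value. Quadratic optimization over projection matrices is also NP-hard [8], but for a general quadratic objective. In our problem there are only three or four constraints, the quadratic term depends on the single vector $\Sigma\eta$, and the hardness concerns the estimate itself.

Several tools are borrowed. We use the stable satisfiability instances of Paradise [11] and a fresh-coordinate variance argument in the spirit of Feige and Kilian [13]. We also use shorted operators [14] and the algorithm of Grigoriev and Pasechnik [9]. The resemblance between Cauchy kernels on a thin Cantor set and Haar functions is familiar in harmonic analysis.

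Section II states the results. Section III works through a small example, and Section IV concludes. The longer proofs are in the Appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_G^2=x^TGx$. The all-ones vector is $\mathbf 1$, the unit vectors are $e_i$, and $[n]=\{1,\dots,n\}$. We write $\Delta_d=\{x\in\mathbb R^d:x\ge0,\ \mathbf 1^Tx\le1\}$, and $\Delta_d^p$ for the product of $p$ copies. Symbols introduced in an appendix are local to it.

## II. The Γ-Minimax Problem With Several Bounds

The map $R\mapsto\Sigma$ is an order isomorphism onto $\{0\prec\Sigma\prec\Omega^{-1}\}$. It takes (3) to

$$\mathcal S=\{\Sigma:\ L_i\preceq\Sigma\preceq U_j\ \text{ for all } i\le\ell,\ j\le u\},$$

where $L_i,U_j$ are the images of the bounds. Let $\mathcal M=\{\Sigma\eta:\Sigma\in\mathcal S\}$ be the set of posterior means. Under quadratic loss, the worst-case conditional risk and its minimum are [1, Lemma 1]

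$$g(\hat\theta)=\max_{\Sigma\in\mathcal S}\left\{\|\hat\theta-\Sigma\eta\|^2+\operatorname{tr}\Sigma\right\},\qquad g^*=\min_{\hat\theta}g(\hat\theta). \tag{4}$$

An *instance* consists of rational $C,R_{nn},y$, rational bounds, and a rational matrix $R_0$ that satisfies all bounds strictly. We write $\mu_0$ for the posterior mean under $R_0$. An algorithm has *ratio* $c$ if it always returns $\hat\theta$ with $g(\hat\theta)\le cg^*$. It solves the problem *to arbitrary precision* if, given a rational $\delta>0$ in binary as further input, it returns $\hat\theta$ with $g(\hat\theta)\le g^*+\delta$.

**Theorem 1:** Fix the type $(\ell,u)$.

1) If $\ell,u\ge2$, then $\mu_0$ has ratio 4. Unless NP = RP, no polynomial-time algorithm has ratio $4-\varepsilon$ for any fixed $\varepsilon>0$.
2) If $\ell=1$ and $u\ge2$, then ratio $1+\varepsilon$ is attainable in polynomial time for every fixed $\varepsilon>0$. Solving the problem to arbitrary precision is NP-hard.
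3) If $u=1$, the problem can be solved to arbitrary precision in polynomial time.

Since bounds may be repeated, the theorem follows from Propositions 1–3 below. The next lemma lets us build instances without regard to positivity or coordinates.

**Lemma 1:** Let $\mathcal X$ be a set of symmetric matrices defined by $\ell$ lower and $u$ upper bounds, which $X_0$ satisfies strictly. Let $T$ be invertible, $\xi$ a vector, and $\omega>0$, with all data rational. Let $c$ be an integer such that adding $cI$ makes every bound positive definite. Then one can construct in polynomial time an instance of type $(\ell,u)$ with

$$\mathcal S=\{\omega T(X+cI)T^T:X\in\mathcal X\},\qquad \Sigma\eta=TX\xi+cT\xi,$$

in which $R_0$ corresponds to $X_0$.

*Proof:* Put $\eta=\omega^{-1}T^{-T}\xi$, and take an integer $s$ larger than the trace of each transformed bound. Let $C$ be the identity with a zero row appended, $R_{nn}=sI$, and $y=s(\eta,0)$. Each transformed bound $B$ is the image of the prior bound $(B^{-1}-s^{-1}I)^{-1}\succ0$. The same formula gives $R_0$. ■

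### A. Two Intervals

*1) The Set of Posterior Means:* The main construction extracts a product of simplices from four matrix inequalities.

**Lemma 2:** Fix $d\ge1$. Given $p\ge1$ and a rational $\beta\in(0,1)$, one can construct the following rational data in time polynomial in $p$ and the length of $\beta$:

- a set $\mathcal X$ of symmetric matrices of order $p2^{d+1}$, defined by two lower and two upper bounds that $0$ satisfies strictly;
- a vector $\xi$ and a matrix $\Phi$ such that $\{\Phi X\xi:X\in\mathcal X\}$ is within Hausdorff distance $\beta$ of $\Delta_d^p$ in the maximum norm.

See Appendix A for the proof. Two nearly tangent intervals make a commutator-like expression in $X$ positive semi-definite with bounded diagonal. Its quadratic form at certain Cauchy vectors is an affine function of $X\xi$. These vectors can be made close to Haar functions, and the energies at the $d$ Haar levels then range over a simplex.

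**Theorem 2:** Fix $d\ge1$. Given $p$, a rational $G\succeq0$ of order $pd$, and a rational $\tau\in(0,1)$, one can construct in polynomial time an instance of type $(2,2)$ with $K=p2^{d+1}$ such that:

- $\operatorname{tr}\Sigma\le\tau^2$ for all $\Sigma\in\mathcal S$;
- $\mathcal M$ is within Hausdorff distance $\tau$ of $\mu_0+F\Delta_d^p$, for some matrix $F$ with $F^TF=G$.

*Proof:* Apply Lemma 2 with $\beta<1/(pd)$ and $\beta^2\sum_{ij}|G_{ij}|\le\tau^2/4$. The range of $\Phi$ contains a vector within $\beta$ of each unit vector, so $\Phi$ is onto by diagonal dominance.

Put $W=\Phi^TG\Phi$ and $F=W^{1/2}\Phi^+$, where $\Phi^+$ is a right inverse. Then $F^TF=G$. Also $F\Phi=W^{1/2}$, because $\ker\Phi\subseteq\ker W$. Hence $\{W^{1/2}X\xi:X\in\mathcal X\}$ is within $\tau/2$ of $F\Delta_d^p$.

Choose a rational invertible $T$ with $\|(T-W^{1/2})X\xi\|\le\tau/2$ on $\mathcal X$. Apply Lemma 1 with $X_0=0$ and with $\omega$ small enough to give the trace bound. Both $T$ and $\omega$ need only polynomially many bits. ■

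**Corollary 1:** For every nonempty compact convex $\mathcal K\subset\mathbb R^k$ and every $\tau>0$, some instance of type $(2,2)$ has $\mathcal M$ within Hausdorff distance $\tau$ of an isometric copy of $\mathcal K$.

*Proof:* Approximate $\mathcal K$ by a full-dimensional polytope with rational vertices $v_0,\dots,v_d$. Use Theorem 2 with $p=1$ and the Gram matrix of the vectors $v_l-v_0$. ■

*2) Hiding the Center:* We need a set whose known point lies at one end of a diameter that is hard to find. We rely on the following result. It was formulated in [10, Hypothesis 1] and follows from the work of Paradise [11] together with the isolation lemma [12].

**Fact 1:** There are constants $q,b,\alpha>0$ and a randomized polynomial-time reduction from SAT to CNF formulas with at most $q$ variables per clause and at most $b$ clauses per variable, with the following properties.

- If the input is unsatisfiable, the output is always *far from satisfiable*: every assignment violates at least an $\alpha$ fraction of the clauses.
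- If the input is satisfiable, then with inverse polynomial probability the output is *stable*: it has a unique satisfying assignment $z^*$, and every $z$ violates at least an $\alpha\operatorname{dist}(z,z^*)$ fraction of the clauses. Here dist is the relative Hamming distance.

**Lemma 3:** For every $\tau\in(0,1)$ there are a constant $d$ and a polynomial-time map from these formulas to an integer $p$ and a rational $G\succeq0$ of order $pd$, such that:

1) if the formula is far from satisfiable, then $\|x\|_G\le\tau$ for all $x\in\Delta_d^p$;
2) if it is stable, then some $v\in\Delta_d^p$ has $\|v\|_G=1$ and $\|x-v/2\|_G\le\frac12+\tau$ for all $x\in\Delta_d^p$.

Appendix B contains the proof.

*3) The Approximation Threshold:*

**Proposition 1:** The estimate $\mu_0$ has ratio 4 for every type. If a polynomial-time algorithm has ratio $4-\varepsilon$ for type $(2,2)$ and some fixed $\varepsilon>0$, then NP = RP.

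*Proof:* The first claim is the familiar bound for interpolatory algorithms [16]. If $\theta^*$ minimizes $g$, then for every $\Sigma\in\mathcal S$,

$$\|\mu_0-\Sigma\eta\|^2+\operatorname{tr}\Sigma\le2\|\mu_0-\theta^*\|^2+2\big(\|\theta^*-\Sigma\eta\|^2+\operatorname{tr}\Sigma\big)\le4g^*.$$

For the second claim, take $\varepsilon<1$ rational and $\tau=\varepsilon/100$. Apply Fact 1, Lemma 3, and Theorem 2 in turn, and let $\hat\theta$ be the output of the algorithm.

If the formula is far from satisfiable, then $\mathcal M$ lies within $2\tau$ of $\mu_0$, so $g^*\le5\tau^2$. Therefore $\|\hat\theta-\mu_0\|^2\le g(\hat\theta)\le20\tau^2$, and $\|\hat\theta-\mu_0\|<5\tau$.

If it is stable, then $\mathcal M$ lies within $\frac12+2\tau$ of $\mu_0+Fv/2$, so $g^*\le(\frac12+3\tau)^2$. Some $\mu_1\in\mathcal M$ has $\|\mu_1-\mu_0\|\ge1-\tau$. On the other hand,

$$\|\hat\theta-\mu_1\|\le\sqrt{4-\varepsilon}\,\big(\tfrac12+3\tau\big)\le1-\tfrac\varepsilon8+6\tau .$$

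Hence $\|\hat\theta-\mu_0\|\ge\varepsilon/8-7\tau>5\tau$.

Accepting when $\|\hat\theta-\mu_0\|>5\tau$, over polynomially many repetitions, is an RP algorithm for SAT. ■

### B. Three Bounds

Solving the problem to arbitrary precision becomes hard after adding a single upper bound to the setting of [1].

**Proposition 2:** For type $(1,2)$, solving (4) to arbitrary precision is NP-hard.

The reduction is in Appendix C. Here the trace term in (4) is essential: it pushes a subvector of the posterior mean toward the vertices of a cube.

### C. Algorithms

The following upper bounds show that the lower bounds cannot be extended to the other types.

**Proposition 3:** Fix $(\ell,u)$. If $u=1$, problem (4) can be solved to arbitrary precision in polynomial time. If $\ell=1$, ratio $1+\varepsilon$ is attainable in polynomial time for every fixed $\varepsilon>0$.

Both parts are proved in Appendix D by restricting the maximum in (4) to low-rank changes of one bound.

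*Remarks:*

- Upper and lower bounds play different roles because the risk increases with $\operatorname{tr}\Sigma$. Type $(2,1)$ is tractable, while type $(1,2)$ is NP-hard.
- In the proof of Proposition 1, $g^*\le5\tau^2$ in one case and $g^*\ge(1-\tau)^2/4$ in the other. So for type $(2,2)$ the value $g^*$ cannot be approximated within any constant factor in polynomial time unless NP = RP.
- The hard instances are ill-conditioned, and the observation $y$ is chosen by the reduction. We make no claim about typical data. The algorithms are polynomial but are not meant to be practical.

## III. An Example

The smallest nontrivial case of Lemma 2 has $p=1$, $d=2$, and $K=8$. The construction attaches to each feasible $X$ a $4\times4$ matrix $\Gamma\succeq0$ with diagonal entries at most 1. Put

$$h_0=(1,1,-1,-1)^T,\qquad h_+=(1,-1,0,0)^T,\qquad h_-=(0,0,1,-1)^T.$$

Up to an arbitrarily small error, the numbers

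$$x_1=\tfrac1{16}h_0^T\Gamma h_0,\qquad x_2=\tfrac18\big(h_+^T\Gamma h_++h_-^T\Gamma h_-\big)$$

are affine functions of the posterior mean. They are nonnegative, and orthogonality gives $x_1+x_2\le\frac14\operatorname{tr}\Gamma\le1$. The choices $\Gamma=\sigma\sigma^T$ with $\sigma=\mathbf 1$, $h_0$, and $h_++h_-$ give the three vertices of $\Delta_2$.

With a suitable $G$, the posterior means thus approximate an equilateral triangle of side 1, with $\mu_0$ near a vertex. As $\tau\to0$, we get $g(\mu_0)\to1$ and $g^*\to1/3$.

## IV. Conclusion

For a fixed number of Löwner bounds, conditional Γ-minimax estimation is tractable with one upper bound. With one lower bound and several upper bounds, it is approximable but NP-hard. With at least two of each, the best polynomial-time ratio is 4 unless NP = RP. The last case rests on the ability of two intervals to produce arbitrary convex sets of posterior means. Our construction uses dimension $2^{d+1}$ for a $d$-simplex, and we do not know whether exponential growth is necessary.

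## Appendix A: Proof of Lemma 2

Let $n=p2^d$ and $t=\lceil16n^2/\beta\rceil$.

*Step 1: Cauchy and Haar vectors.* Index the coordinates of $\mathbb R^n$ by the leaves $i=(J,\omega)$ of $p$ binary trees, with $J\in[p]$ and $\omega\in\{\pm1\}^d$. A node of level $l\in[d]$ is a pair $e=(J,\pi)$ with $\pi\in\{\pm1\}^{l-1}$. The leaves below it are those $(J,\omega)$ in which $\omega$ begins with $\pi$. Define

$$a_i=1+t^{-2}\Big(J+\sum_{j\le d}\omega_jt^{-j}\Big),\qquad \zeta_e=1+t^{-2}\Big(J+\sum_{j<l}\pi_jt^{-j}\Big).$$

All these numbers lie in $[1,1+1/t]$, and the $a_i$ are at least $t^{-d-2}$ apart. Put $A=\operatorname{diag}(a_i)$ and

$$\lambda_e=t^{-l-2}(A-\zeta_eI)^{-1}\mathbf 1 .$$

Let $h_e$ equal $\omega_l$ on the leaves below $e$, and 0 elsewhere. The $h_e$ are mutually orthogonal, and $\|h_e\|^2=2^{d-l+1}$.

For a leaf below $e$, the number $t^{l+2}(a_i-\zeta_e)$ is within $1/(t-1)$ of $\omega_l$. For any other leaf, its modulus is at least $t/2$. Hence

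$$\|\lambda_e-h_e\|_\infty\le2/t. \tag{5}$$

*Step 2: The intervals.* Write

$$X=\begin{bmatrix}X_1&S\\S^T&X_2\end{bmatrix},\quad \Theta=\begin{bmatrix}0&I\\I&0\end{bmatrix},\quad E=\begin{bmatrix}I&0\\0&A\end{bmatrix},\quad \xi=\begin{bmatrix}0\\\mathbf 1\end{bmatrix}.$$

With $\Lambda=17n^2t^{2d+5}$, impose

$$\|X-\Lambda\Theta\|\le\Lambda,\qquad \|EXE-(\tfrac12-\Lambda)\Theta\|\le\Lambda. \tag{6}$$

Each condition is a Löwner interval for $X$. Taking off-diagonal blocks, (6) implies $\|V-\Lambda I\|\le\Lambda$ for both $V=S$ and $V=\frac12I-SA$. Equivalently,

$$V^TV\preceq\Lambda(V+V^T)\quad\text{for }V=S\text{ and }V=\tfrac12I-SA. \tag{7}$$

Conversely, if $X_1=X_2=0$ and (7) holds strictly, then (6) holds strictly.

*Step 3: Every feasible matrix maps near $\Delta_d^p$.* By (7),

$$Y=S+S^T\succeq0,\qquad Z=I-SA-AS^T\succeq0 .$$

Also $Z_{ii}+a_iY_{ii}=1$. Thus $Y$ and $\Gamma=Y+Z$ are positive semi-definite with diagonal entries at most 1. All their entries therefore have modulus at most 1.

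The first block of $X\xi$ is $S\mathbf 1$, so

$$q_e=\|\lambda_e\|^2-2t^{-l-2}\lambda_e^TS\mathbf 1$$

is an affine function of $X\xi$. From $A\lambda_e=\zeta_e\lambda_e+t^{-l-2}\mathbf 1$ we obtain the identity

$$q_e=\lambda_e^T(Z+\zeta_eY)\lambda_e .$$

By (5) and $|\zeta_e-1|\le1/t$, it follows that $|q_e-h_e^T\Gamma h_e|\le7n^2/t$.

Summing over the level-$l$ nodes of tree $J$, define

$$\phi_{J,l}(X\xi)=2^{-d}\sum_e\frac{q_e}{\|h_e\|^2},\qquad x_{J,l}(\Gamma)=2^{-d}\sum_e\frac{h_e^T\Gamma h_e}{\|h_e\|^2}.$$

The weights in each sum total at most 1, so $\|\phi(X\xi)-x(\Gamma)\|_\infty\le7n^2/t$. Clearly $x(\Gamma)\ge0$. By orthogonality, $\sum_lx_{J,l}$ is at most $2^{-d}$ times the trace of the $J$th diagonal block of $\Gamma$, and so is at most 1. Hence $x(\Gamma)\in\Delta_d^p$.

*Step 4: Every vertex is approached.* A vertex of $\Delta_d^p$ is specified by choices $l(J)\in\{0,\dots,d\}$, with 0 denoting the origin of $\Delta_d$. Put $\sigma_{(J,\omega)}=\omega_{l(J)}$, where $\omega_0=1$. Then $h_e^T\sigma=\|h_e\|^2$ if $e$ is a node of tree $J$ at level $l(J)$, and $h_e^T\sigma=0$ for all other nodes of that tree. So $x(\sigma\sigma^T)$ is the chosen vertex.

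Take $X_1=X_2=0$ and

$$S_{ii}=\frac1{4t},\qquad S_{ij}=\Big(1-\frac1t\Big)\frac{\sigma_i\sigma_j}{a_i-a_j}\quad(i\ne j).$$

Then

$$Y=\frac I{2t},\qquad Z=\Big(1-\frac1t\Big)\sigma\sigma^T+\frac1t\Big(I-\frac A2\Big)\succeq\frac I{4t}.$$

Both matrices $V$ in (7) have norm at most $2nt^{d+2}$, so (7) holds strictly by the choice of $\Lambda$. The entries of $\Gamma-\sigma\sigma^T$ have modulus at most $1/t$. Thus $\phi(X\xi)$ is within $8n^2/t$ of the vertex.

By convexity, the image of (6) under $X\mapsto\phi(X\xi)$ is within Hausdorff distance $8n^2/t$ of $\Delta_d^p$. Finally, translate the feasible set so that the matrix built for the vertex 0 becomes the origin, and let $\Phi$ be the linear part of $\phi$. This at most doubles the error, to $16n^2/t\le\beta$. ■

## Appendix B: Proof of Lemma 3

Discard unused variables. Let $m$ be the number of clauses, and let $\operatorname{viol}(z)$ be the fraction violated by $z$. Let $\nu$ be the law of a uniform variable of a uniform clause. It is at most $bq$ times the uniform law on variables.

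In the stable case, call a variable–value pair $(i,a)$ *wrong* if $a\ne z_i^*$. In the other case, call every pair wrong. With $\kappa=\max(1,bq/\alpha)$, both cases give

$$\nu\{i:(i,z_i)\text{ is wrong}\}\le\kappa\operatorname{viol}(z)\quad\text{for every }z. \tag{8}$$

Put $\kappa'=\kappa q+1$. Choose a constant $M$ with $H=\sum_{k\le M}1/k\ge2\kappa'/\tau^2$, and let $N=M+4^{M+2}$.

*Step 1: The quadratic form.* There is one simplex for each tuple $J=(C_1,\dots,C_N)$ of clauses, so $p=m^N$. A *label* of $J$ gives, for each position $j$, an assignment to the variables of $C_j$ that satisfies $C_j$. No consistency between positions is required. List the labels with repetitions so that there are exactly $d=2^{qN}$.

A point $x\in\Delta_d^p$ defines a random experiment. Draw $J$ uniformly. Draw label $l$ with probability $x_{J,l}$, and abort with the remaining probability. Independently given $J$, draw a uniform variable $i_j$ of each $C_j$. Let $a_j$ be the value that the label gives to $i_j$ at position $j$.

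A *pattern* $\pi$ of size $k$ consists of a $k$-element set $I\subseteq[N]$ and a variable–value pair for each position in $I$. Let $y_\pi$ be the probability of not aborting and seeing these values, conditional on seeing these variables at these positions. It is linear in $x$. Give the pattern the weight $w(\pi)=\binom Nk^{-1}\prod_{j\in I}\nu(i_j)$. The patterns of size $k$ have total weight $2^k$. Define

$$c_k=\sum_{|\pi|=k}w(\pi)y_\pi^2,\qquad \|x\|_G^2=\frac1H\sum_{k=1}^M\frac{c_k}k .$$

The matrix $G$ is rational and computable in polynomial time.

Let $b_k$ be the part of $c_k$ contributed by patterns that contain a wrong pair. We will prove that

$$\sum_{k=1}^Mb_k/k\le2\kappa'. \tag{9}$$

If the formula is far from satisfiable, then $b_k=c_k$, and (9) gives $\|x\|_G\le\tau$.

If it is stable, let $v$ choose the labels given by $z^*$. Then $y_\pi(v)$ is 0 if $\pi$ contains a wrong pair, and 1 otherwise. So $\|v\|_G=1$. Using $y_\pi^2\le y_\pi$ on the patterns without wrong pairs, (9) gives $\|x\|_G^2-x^TGv\le\tau^2$. Hence $\|x-v/2\|_G^2\le\frac14+\tau^2$. It remains to prove (9).

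*Step 2: Adding one position.* Fix a pattern $\pi$ of size $k-1<M$, and condition on its variables. Let $\mathcal E$ be the event of not aborting and seeing its values, and put $y=y_\pi=\Pr[\mathcal E]$. For $j\notin I$, set

$$t_j(C)=\Pr[\mathcal E\mid C_j=C],\qquad\delta_j^2=\mathsf E_C\,(t_j(C)-y)^2 .$$

The clauses at these positions are independent and uniform. Bessel's inequality therefore gives $\sum_{j\notin I}\delta_j^2\le1$, and so

$$\mathsf E_{j\notin I}\,\delta_j\le(N-M)^{-1/2}=2^{-M-2}. \tag{10}$$

Fix $j$ and write $\delta=\delta_j\le1$. Let $P(i,a)$ be $y_{\pi'}$ for the pattern $\pi'$ that adds the pair $(i,a)$ at position $j$. Put $s(i)=P(i,0)+P(i,1)$. Given $C_j$, the event $\mathcal E$ is independent of $i_j$, so $s(i)=\mathsf E[t_j(C_j)\mid i_j=i]$. Thus $\mathsf E_\nu s=y$ and $\mathsf E_\nu(s-y)^2\le\delta^2$.

Let $z_i$ maximize $P(i,\cdot)$, let $f(i)=P(i,1-z_i)$, and put $\bar f=\mathsf E_\nu f$. Since $\sum_aP(i,a)^2=s^2-2f(s-f)\le s^2-sf$, we have

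$$D(\pi,j):=y^2-\mathsf E_\nu\sum_aP(i,a)^2\ge y\bar f-2\delta. \tag{11}$$

If $z$ violates $C_j$, every label disagrees with $z$ on at least one of the at most $q$ variables of $C_j$. Therefore

$$\bar f=\Pr[\mathcal E,\ a_j\ne z_{i_j}]\ge\frac1q\,\mathsf E_C\big[t_j(C)\,1\{z\text{ violates }C\}\big]\ge\frac{y\operatorname{viol}(z)-\delta}q. \tag{12}$$

Let $\rho(i)$ be the sum of $P(i,a)$ over the wrong pairs $(i,a)$. Then $\rho(i)\le f(i)+s(i)1\{(i,z_i)\text{ is wrong}\}$. By (8) and (12),

$$\mathsf E_\nu\rho\le\bar f+\kappa y\operatorname{viol}(z)+\delta\le\kappa'\bar f+(\kappa+1)\delta .$$

Combining this with (11) gives

$$\begin{aligned}B(\pi,j):=\mathsf E_\nu\sum_{a:\,(i,a)\text{ wrong}}P(i,a)^2&\le\mathsf E_\nu[s\rho]\le y\,\mathsf E_\nu\rho+\delta\\&\le\kappa'y\bar f+(\kappa+2)\delta\le\kappa'\big(D(\pi,j)+4\delta\big).\end{aligned} \tag{13}$$

*Step 3: Summation.* A uniform $k$-set with a marked element is distributed as a uniform $(k-1)$-set together with a uniform new element. Consequently,

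$$c_{k-1}-c_k=\sum_{|\pi|=k-1}w(\pi)\,\mathsf E_jD(\pi,j),\qquad b_k\le k\sum_{|\pi|=k-1}w(\pi)\,\mathsf E_jB(\pi,j).$$

The second relation is a union bound over the position of a wrong pair. By (10) and (13),

$$b_k/k\le\kappa'\big(c_{k-1}-c_k+2^{k-1-M}\big).$$

Summing over $k$ and using $c_0\le1$ proves (9). ■

## Appendix C: Proof of Proposition 2

*Step 1: The source problem.* We reduce from PARTITION [17]. Given positive integers $\alpha_4,\dots,\alpha_n$ with sum $\bar\alpha$, it asks whether some signs satisfy $\sum_i\alpha_i\sigma_i=0$. Define a symmetric matrix $\Pi$ by

$$\sigma^T\Pi\sigma=\Big(\sum_{i\ge4}\alpha_i\sigma_i-\bar\alpha\,\frac{\sigma_2+\sigma_3}2\Big)^2+\frac{(\sigma_2+\sigma_3)(\sigma_2+\sigma_3-2\sigma_1)}8 .$$

On $\{\pm1\}^n$ this form takes nonnegative integer values, and it vanishes at $\mathbf 1$. In a yes instance, it has two zeros that differ only in $\sigma_1$, obtained with $\sigma_2=-\sigma_3$. In a no instance, every zero has $\sigma_1=\sigma_2=\sigma_3$.

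*Step 2: A concave penalty.* Let $B=\operatorname{diag}(b_i)$ with $b_i=64^i$. For $\|s\|\le1$, maximize over $n\times n$ matrices $S'$ to define

$$\psi(s)=\max\{\operatorname{tr}(BS'):\|[s,S']\|\le1\}=\operatorname{tr}(B^2-Bss^TB)^{1/2}.$$

The equality holds because the feasible $S'$ are the products of $(I-ss^T)^{1/2}$ with contractions.

Put $p_i=s_i^2$ and $k_t=(b_i^2/(b_i^2+t^2))_{i\le n}$. The matrix determinant lemma and the identity $\int_0^\infty\log\frac{t^2+a^2}{t^2+b^2}\,dt=\pi(a-b)$, valid for $a,b\ge0$, give

$$\psi(s)=\operatorname{tr}B+\frac1\pi\int_0^\infty\log(1-k_t^Tp)\,dt .$$

Let $\rho=1/n$ and $h=p-\rho^2\mathbf 1$. Since $\log''\le-1$ on $(0,1]$,

$$\psi(s)\le\psi(\rho\mathbf 1)-q^Th-\frac1{2\pi}\int_0^\infty(k_t^Th)^2dt,\qquad q=\frac1\pi\int_0^\infty\frac{k_t\,dt}{1-\rho^2k_t^T\mathbf 1}.$$

Here $q_i\ge b_i/2\ge32$. Differentiating the matrix formula for $\psi$ gives $q=\frac12B(B^2-\rho^2B\mathbf 1\mathbf 1^TB)^{-1/2}B\mathbf 1$. So $q$ can be approximated in time polynomial in $n$ and the number of bits required.

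The quadratic term above equals $\frac14\sum_{ij}h_ih_jb_ib_j/(b_i+b_j)$. The matrix with entries $\sqrt{b_ib_j}/(b_i+b_j)$ has diagonal $1/2$ and off-diagonal row sums at most $2/7$. The quadratic term is therefore at least $\frac3{56}\sum_ib_ih_i^2\ge\|h\|^2$.

Write $s=\rho\sigma+r$, where $\sigma$ is a sign vector of $s$. Then $|h_i|\ge\rho|r_i|$. With $h^*=\psi(\rho\mathbf 1)+\rho^2q^T\mathbf 1$, we conclude that

$$s^T\operatorname{diag}(q)s+\psi(s)\le h^*-\rho^2\|r\|^2,\quad\text{with equality when }r=0. \tag{14}$$

*Step 3: A reduced minimax problem.* Take an integer $c\ge1+n^2(\|\Pi\|+1)^2$ of polynomial length, and let $\epsilon=\rho^2/(16(c+4))$. Compute a rational square matrix $P$ such that $Q=P^TP$ is within $\epsilon^2$ of $\operatorname{diag}(q)-\epsilon\Pi$ in norm. Then $Q\succeq I$. Put $b=\rho Qe_1$ and

$$\bar g(\theta)=\max_{\|s\|\le1}\big\{\|\theta-s\|_Q^2+b^Ts+\psi(s)\big\}.$$

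In terms of $\varphi=b-2Q\theta$,

$$\bar g(\theta)=\tfrac14\rho^2Q_{11}-\tfrac12\rho\varphi_1+\tfrac14\varphi^TQ^{-1}\varphi+H(\varphi),$$

where $H(\varphi)=\max_{\|s\|\le1}\{s^TQs+\psi(s)+\varphi^Ts\}$.

For each zero $\sigma$ of the form in Step 1, testing $s=\pm\rho\sigma$ gives

$$H(\varphi)\ge h^*+\rho|\varphi^T\sigma|-\epsilon^2. \tag{15}$$

For an upper bound, suppose that $\|\varphi\|\le\epsilon$ and that $\varphi^T\sigma\le\epsilon\rho\,\sigma^T\Pi\sigma$ for all sign vectors $\sigma$. From (14) and $s^T\Pi s\ge\rho^2\sigma^T\Pi\sigma-2\|\Pi\|\|r\|$, we get

$$H(\varphi)\le h^*+\epsilon^2+\max_r\big\{(2\|\Pi\|+1)\epsilon\|r\|-\rho^2\|r\|^2\big\}\le h^*+c\epsilon^2. \tag{16}$$

Let $g_0=\frac14\rho^2Q_{11}+h^*$, and suppose that $\bar g(\theta)\le\min\bar g+2\epsilon^2$.

- In a yes instance, (15) at the two special zeros gives $\bar g(\theta)\ge g_0+\frac12\rho|\varphi_1|-\epsilon^2$. Applying (16) at the zero vector gives $\min\bar g\le g_0+c\epsilon^2$. Hence $\varphi_1\le\epsilon\rho/8$.
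- In a no instance, (16) applies at $\frac12\epsilon\rho(e_1-e_2)$, so $\min\bar g\le g_0-\frac14\epsilon\rho^2+(c+1)\epsilon^2$. By (15), $\bar g(\theta)\ge g_0-\frac12\rho\varphi_1-\epsilon^2$. Hence $\varphi_1\ge3\epsilon\rho/8$.

Any such $\theta$ therefore decides PARTITION.

*Step 4: Realization by three bounds.* Let $X$ have diagonal blocks $X_1,X_2$ of orders $n,n+1$ and off-diagonal block $S=[s,S']$. For $\delta\in(0,1)$, define $\mathcal X$ by

$$X\succeq0,\qquad X\preceq\operatorname{diag}\big((1+\delta)I,(1+\delta^{-1})I\big),\qquad X\preceq\operatorname{diag}\big((1+\delta^{-1})I,(1+\delta)I\big).$$

The matrix $I/2$ is strictly feasible. Let $\mathcal X_0=\{X\succeq0:X_1\preceq I,\ X_2\preceq I\}$. Every $X\in\mathcal X_0$ has $\|S\|\le1$, and every contraction $S$ occurs with $X_1=I$ and $X_2=I$. A Schur complement check gives

$$\mathcal X_0\subseteq\mathcal X\subseteq(1+\delta)\mathcal X_0. \tag{17}$$

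Put $M=[b,B]$. For $\kappa\in(0,1)$, apply Lemma 1 with $\omega=1$ and

$$T=\begin{bmatrix}\kappa^{-2}P&0\\\frac\kappa2M^T&\kappa^{-1}I\end{bmatrix},\qquad\xi=\kappa^2\begin{bmatrix}0\\e_1\end{bmatrix}.$$

Subtract the known shift of the mean, and write the estimate as $(P\theta,\vartheta)$. Up to an additive constant, its risk at $X$ is

$$\|\theta-s\|_Q^2+b^Ts+\operatorname{tr}(BS')+\big\|\vartheta-\tfrac12\kappa^3M^Ts-\kappa X_2e_1\big\|^2+\operatorname{tr}(WX_1)+\kappa^{-2}\operatorname{tr}X_2, \tag{18}$$

where $W=\kappa^{-4}Q+\frac14\kappa^2MM^T\succ0$. Let $c_0=\operatorname{tr}W+(n+1)\kappa^{-2}$. Taking $X_1=I$ and $X_2=I$ shows that the maximum of (18) over $\mathcal X$ is at least $c_0+\bar g(\theta)$.

Now let $\theta^*$ minimize $\bar g$. It lies in the unit ball, since projecting onto that ball in the $Q$-norm brings any outside point closer to every $s$. At $(\theta,\vartheta)=(\theta^*,0)$, the maximum of (18) over $\mathcal X_0$ is at most

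$$c_0+\min\bar g+\kappa^2(1+\|M\|)^2 .$$

Choose $\kappa$ so that the last term is at most $\epsilon^2/2$. Then choose $\delta$ so that, by (17), passing from $\mathcal X_0$ to $\mathcal X$ adds at most $\epsilon^2/2$. Polynomially many bits suffice, because (18) is a quadratic in $X$ whose coefficients are at most exponential in the input length.

An estimate with $g\le g^*+\epsilon^2$ now yields $\bar g(\theta)\le\min\bar g+2\epsilon^2$, and Step 3 completes the reduction. ■

## Appendix D: Proof of Proposition 3

We use the following splitting [14]. For $X\succeq0$ and a subspace $V$, one can write

$$X=X'+X'',\qquad X',X''\succeq0,\qquad\operatorname{rank}X'\le\dim V,\qquad X''V=0. \tag{19}$$

Indeed, take $X'=X^{1/2}\Pi X^{1/2}$, where $\Pi$ projects onto $X^{1/2}V$.

*Step 1: Bounded rank.* Let $\mathcal X=\{X:0\preceq X\preceq D_j\text{ for all }j\}$, with a fixed number of rational $D_j\succ0$. For a fixed $r$ and either choice of sign, put

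$$g_r^\pm(x)=\max\{\|x-X\eta\|^2\pm\operatorname{tr}X:\ X\in\mathcal X,\ \operatorname{rank}X\le r\}.$$

We claim that this convex function can be minimized to arbitrary precision in polynomial time.

Write $X=GG^T$, where $G$ has $r$ columns. The constraints become $I-G^TD_j^{-1}G=N_j^TN_j$ with auxiliary $r\times r$ matrices $N_j$. The objective is a cubic polynomial in the entries of $G^Tx$, $G^T\eta$, and $G^TG$. With one more slack variable and a sum of squares, the condition $g_r^\pm(x)\ge t$ says that a polynomial of bounded degree, in a bounded number of polynomials of degree at most two, has a real zero.

For rational data, this can be decided in polynomial time [9, Theorem 1.2 and Corollary 1.6]. Bisection then evaluates $g_r^\pm$ to arbitrary precision. The minimizer lies in the convex hull of the vectors $X\eta$, and hence in a known ball. A convex function with such an evaluation oracle can be minimized over a ball to arbitrary precision in polynomial time [15, Theorem 4.3.13]. This proves the claim.

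*Step 2: One upper bound.* Put $X=U_1-\Sigma$ and $D_j=U_1-L_j$. With $x=U_1\eta-\hat\theta$, the risk is

$$\operatorname{tr}U_1+\|x-X\eta\|^2-\operatorname{tr}X.$$

Apply (19) with $V=\operatorname{span}\{\eta\}$. Replacing $X$ by $X'$ preserves feasibility and $X\eta$, and does not increase the trace. Thus $g(\hat\theta)=\operatorname{tr}U_1+g_1^-(x)$, and Step 1 applies.

*Step 3: One lower bound.* Put $X=\Sigma-L_1$, $D_j=U_j-L_1$, and $x=\hat\theta-L_1\eta$. Let $D=(\sum_jD_j^{-1})^{-1}$. Then $D\in\mathcal X$, so $g^*\ge\operatorname{tr}D$. Summing the inequalities $X^{1/2}D_j^{-1}X^{1/2}\preceq I$ shows that $X\preceq uD$ on $\mathcal X$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $D$, padded with zeros. Choose a constant $r_0$ with $\sum_{r\le r_0}1/r\ge4u^2/\varepsilon$. Some $r\le r_0$ then has $u^2r\lambda_r\le\frac\varepsilon4\operatorname{tr}D$. From approximate eigenvalues we can therefore find an $r\le r_0$ with $u^2r\lambda_r\le\frac\varepsilon2\operatorname{tr}D$.

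Let $V$ be spanned by $\eta$ and the first $r-1$ eigenvectors. Let $Y$ maximize the trace over $\{Y\in\mathcal X:YV=0\}$. Then $\|Y\|\le u\lambda_r$. We claim that, for every $\hat\theta$,

$$0\le\operatorname{tr}L_1+\operatorname{tr}Y+g_r^+(x)-g(\hat\theta)\le u^2r\lambda_r. \tag{20}$$

For the left inequality, split any $X\in\mathcal X$ along $V$ by (19). Then $X\eta=X'\eta$, $\operatorname{rank}X'\le r$, and $\operatorname{tr}X''\le\operatorname{tr}Y$.

For the right inequality, let $X$ attain $g_r^+(x)$. Split $Y=Y'+Y''$ along the sum of the ranges of the matrices $D_j^{-1}X$, which has dimension at most $ur$. Then $\operatorname{tr}Y'\le u^2r\lambda_r$ and $Y''\eta=0$. For each $j$, the matrices $D_j^{-1/2}XD_j^{-1/2}$ and $D_j^{-1/2}Y''D_j^{-1/2}$ lie between 0 and $I$ and have product zero. Hence $X+Y''\in\mathcal X$, and evaluating the risk there proves (20).

Minimizing $g_r^+$ to within $\frac\varepsilon2\operatorname{tr}D$ now gives $g(\hat\theta)\le g^*+\varepsilon\operatorname{tr}D\le(1+\varepsilon)g^*$. ■
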